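# Resisting Oracles versus Fixed Instances in Nonsmooth Convex Optimization with Random Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braun, Guzmán and Pokutta showed that for nonsmooth convex optimization on the box and on $L^p$-balls, a fixed random instance is as hard as a resisting oracle, up to a constant factor. We ask whether this remains true when each oracle answer may be arbitrarily wrong with probability $\rho$. The answer depends on the regime. For constant $\rho$, the complexity against resisting oracles is $\Theta(n\log(1/\varepsilon)\log\min\{n,1/\varepsilon\})$ on the box, and $\Theta(n\log n\log(1/\varepsilon))$ on low-scale $L^p$-balls. A fixed instance needs only $O(n\log(1/\varepsilon))$ queries, so errors open a logarithmic gap. On large-scale $L^p$-balls with $1<p<\infty$ there is no gap: $O(1/\varepsilon^{\max\{p,2\}})$ queries suffice, even if one random pattern of errors must be survived on all instances at once. The lower bounds hold for every local oracle and for randomized algorithms. They come from a source of hardness other than string guessing.

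## I. Introduction

There are two classical ways to prove that black box optimization needs many queries. A *resisting oracle* invents its answers as it goes, and only at the end names a function consistent with them [2]. A *distributional* argument draws the function at the start and then answers honestly. The first adversary looks stronger, but Braun, Guzmán and Pokutta [1] proved that for Lipschitz convex functions on $L^p$-balls it is not. Both give $\Theta(n\log(1/\varepsilon))$ in the low-scale regime and $\Theta(1/\varepsilon^{\max\{p,2\}})$ in the large-scale regime.

We compare the two adversaries for an *erroneous* oracle. Every query is faulty with probability $\rho$, independently, and a faulty query may receive any answer. A resisting oracle now has to be consistent only with the answers that were not faulty.

The comparison also distinguishes two reliability guarantees. Suppose that successive queries go to different machines, a random subset of which is defective. We may ask that each problem be solved for most such subsets. Or we may ask that for most subsets, *every* problem be solved. The second guarantee is the relevant one when the machines are reused on inputs that depend on their earlier behavior, and resisting oracles bound its cost from below.

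Majority voting turns a method with $T$ queries into one with $O(T\log T)$ queries that has both guarantees. We determine when a logarithmic loss is necessary.

### Related work

For searching an interval, no logarithm is lost under either guarantee. Random errors cost a constant factor [3], and so does a small constant fraction of adversarial lies [4]. Emamjomeh-Zadeh and Kempe [5] extend noisy search for a fixed target to a general graph model of feedback.

In convex optimization, Paes Leme, Podimata and Schneider [6] replace hard cuts by updates of a log-concave density. They obtain regret $O(C+n\log T)$ under total corruption $C$, which gives a rate polynomial in $1/\varepsilon$. Subgradient methods have been analyzed under adversarial perturbations [7], and under random corruption with an angle condition on the objective [8]. We know of no earlier lower bound showing that random errors of constant probability force more than a constant overhead on these function classes at constant confidence.

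Several ideas below are borrowed.

- Soft cuts through the centroid of a density come from [6].
- Breaking ties by adaptive perturbation goes back to [2], and the passage from the box to $L^p$-balls follows [1].
- Our coupon collector estimate resembles the $n\log n$ bound for nonadaptive noisy decision trees [9].
- Section VI builds experts from a mistake bound as in [10]. It weights them asymmetrically, in the spirit of apple tasting [11], [12].
- Section VII uses the volume of a Minkowski difference, an idea of Reis and Rothvoss [13].

### Contribution

The table shows the orders of complexity for constant $\rho$ and $n\ge2$, with $r=\max\{p,2\}$. Theorem II.2 gives the precise statement, including the dependence on $\rho$.

| Domain | No errors [1], or errors and a fixed instance | Errors and a resisting oracle |
|---|---|---|
| Box | $n\log\frac1\varepsilon$ | $n\log\frac1\varepsilon\cdot\log\min\{n,\frac1\varepsilon\}$ |
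| $L^p$-ball, low-scale | $n\log\frac1\varepsilon$ | $n\log\frac1\varepsilon\cdot\log n$ |
| $L^p$-ball, large-scale, $p>1$ | $\varepsilon^{-r}$ | $\varepsilon^{-r}$ |

**A second source of hardness.** String guessing, which underlies the bounds of [1], is insensitive to errors (Remark III.2). In Section III we embed a sequence of unstructured searches into one convex function. Each search has up to $\Omega(n)$ candidates, yet each further search costs only a constant factor in accuracy.

**Tight bounds against resisting oracles.** The last column is the main result. Section IV proves the lower bound for arbitrary local oracles, and Section V matches it.

**No loss in the large-scale regime.** In Section VI we make mirror descent withstand random errors at constant overhead, on all instances simultaneously.

**A gap between the two adversaries.** To complete the comparison, Section VII bounds the low-scale complexity of a fixed instance.

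All bounds count queries only. We make no claim about running time.

## II. Preliminaries

### A. Convex functions and oracles

Let $X$ be a convex body inside the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$. The instances are the convex functions on $X$ that are $1$-Lipschitz for this norm. For the unit ball $B_p$ we use the $L^p$ norm, and $B_\infty$ is the box. We write $x^*$ for a minimizer of $f$ and $f^*$ for the minimum. An *$\varepsilon$-minimum* is a point with $f(x)<f^*+\varepsilon$. Throughout, $\varepsilon$ is below a small absolute constant, and $\log$ is binary.

An oracle assigns an answer $\mathcal O_f(x)$ to each instance $f$ and point $x\in X$. It is *local* if functions that agree near $x$ receive the same answer at $x$. It is *first-order* if the answer is $(f(x),g)$, where $g$ is a subgradient with $\|g\|_*\le1$. Our lower bounds hold for every local oracle, and our upper bounds for every first-order oracle.

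**Fact II.1** ([1, Sections V and VI]). *Without oracle errors, for every local oracle, a randomized algorithm with success probability $2/3$ needs*

- *$\Omega(n\log(1/\varepsilon))$ queries on the box;*
- *$\Omega(n\log(1/\varepsilon))$ queries on $B_p$ if $\varepsilon\le n^{-1/r-\delta}$ for fixed $\delta>0$ (low-scale);*
- *$\Omega(\varepsilon^{-r})$ queries on $B_p$ if $\varepsilon\ge n^{-1/r}$ (large-scale).*

### B. Erroneous oracles and complexity

Each position $t=1,2,\dots$ in the sequence of queries is independently *faulty* with probability $\rho$, and otherwise *sound*. The resulting *pattern* is hidden from the algorithm. An *online* adversary sees the queries and the pattern up to and including the current position.

Each complexity below is the least query budget with which the stated goal can be met.

- $\mathrm{Compl}_{\rm fix}$: the instance is fixed in advance, sound queries are answered by $\mathcal O_f$, and an online adversary answers the faulty ones. A randomized algorithm must return an $\varepsilon$-minimum with probability at least $2/3$.
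- $\mathrm{Compl}_{\rm res}$: an online adversary answers all queries. After seeing the output, it names an instance consistent with the sound answers. A randomized algorithm must return an $\varepsilon$-minimum of that instance with probability at least $2/3$.
- $\mathrm{Compl}_{\rm unif}$: on a set of patterns of probability at least $2/3$, a deterministic algorithm must succeed for all instances and all answers at faulty positions.

Clearly $\mathrm{Compl}_{\rm fix}\le\mathrm{Compl}_{\rm res}\le\mathrm{Compl}_{\rm unif}$. The first quantity dominates the bounded-error complexity of every instance distribution. For $\rho=0$, the last is the usual worst-case complexity.

**Theorem II.2.** *Let $0<\rho\le1/4$, and fix a local first-order oracle.*

1. *On the box, with $m=\min\{n,1/\varepsilon\}$, both $\mathrm{Compl}_{\rm res}$ and $\mathrm{Compl}_{\rm unif}$ are*
$$\Theta\left(n\log\frac1\varepsilon\cdot\Big(1+\frac{\log m}{\log(1/\rho)}\Big)\right),$$
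*whereas $\mathrm{Compl}_{\rm fix}=\Theta(n\log(1/\varepsilon))$.*
2. *The same holds with $m=n$ on $B_p$, $1\le p<\infty$, in the low-scale regime.*
3. *On $B_p$, $1<p<\infty$, in the large-scale regime, all three complexities are $\Theta(\varepsilon^{-r})$.*

*The implied constants depend only on $p$ and $\delta$.*

The lower bounds are Fact II.1 and Corollary IV.3. The upper bounds are Theorems V.1, VI.1 and VII.1.

### C. Testing an answer

Suppose we take the majority of $2h+1$ answers to the same query. It is correct unless more than $h$ positions of the block are faulty, which has probability at most $(4\rho(1-\rho))^h$. At constant cost we may therefore assume $\rho\le1/17$ in all upper bounds.

A *claim* is a query $x$ together with the answer $(v,g)$ received. We replace answers with $\|g\|_*>1$ by $(0,0)$. A claim is *true* if $(v,g)=\mathcal O_f(x)$, and *false* otherwise. It is *good* if it is true and $x$ is an $\varepsilon$-minimum.

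A *test with threshold $L$* queries $x$ repeatedly. A counter starts at $0$, rises by one when the answer agrees with the claim, and falls by one otherwise. The test *accepts* at $L$ and *rejects* at $-1$. A *round* consists of obtaining a claim and testing it.

Call position $t$ an *$L$-burst* if some interval starting at $t$ has $L$ more faulty than sound positions. Call a pattern *balanced* if, for every $Q$, at most $Q/4+3$ of the first $Q$ positions are faulty.

**Lemma II.3.**

1. *A given position is an $L$-burst with probability at most $16^{-L}$. The pattern is balanced with probability at least $0.95$.*
2. *A test with threshold at least $L$ that accepts a false claim starts at an $L$-burst. A test that rejects a true claim starts at a $1$-burst.*
3. *Suppose a test with threshold $L$ has met $e$ faulty positions. If it has not rejected, its length is at most $L+2e$. If it has rejected, its length is at most $2e-1$ for a true claim and $2e+1$ for a false one. Hence at least half the positions of a rejected round are faulty.*

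*Proof.* The first bound is the gambler's ruin probability $(\rho/(1-\rho))^L$. If $E_Q$ counts the faults among the first $Q$ positions, then $\exp(E_Q-Q/4)$ is a supermartingale. It ever exceeds $\exp(3)$ with probability at most $\exp(-3)<0.05$.

Let a test have $a$ agreeing and $d$ disagreeing answers. For a false claim all agreeing answers are faulty, and for a true claim all disagreeing ones are. This gives (2). Without rejection we have $d\le a\le d+L$, and at rejection $d=a+1$. This gives (3), because a false claim itself occupies a faulty position. ∎

Each algorithm below first collects claims, using a fixed number of queries (padded if necessary). It then selects its output using fresh positions.

**Lemma II.4 (Selection).**

1. *Let $k\ge13$. There is a procedure with $O(k)$ queries that, on a set of patterns of probability at least $0.9$, finds an $\varepsilon$-minimum from every list with at most $k$ false and at least $2k$ good claims.*
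2. *For a fixed instance, $O(N)$ queries find an $\varepsilon$-minimum with probability at least $0.85$ from a list of $N$ claims containing a good one.*

*Proof.* (1) Keep the $2k$ claims with the smallest claimed values. These values are below $f^*+\varepsilon$, so the true claims among them are good, and there are at least $k$ of those. Test the claims in turn with threshold $L=\lceil\log k\rceil$, and return the first accepted point.

Assume the pattern is balanced. After $Q$ queries with $E$ faults, Lemma II.3 gives $Q\le k+L+2E$, so $Q\le6k$. Except with probability $6k^{-3}$, none of the first $6k$ positions is an $L$-burst, so no false claim is accepted. If all claims were rejected, we would have $E\ge k$ and $Q\le k+2E$. Balance then gives $E\le k/2+6<k$, a contradiction.

(2) Test the claims in increasing order of value with $L=\lceil\log N\rceil+2$, and return the first accepted point. The first true claim in this order is good. Tests start at stopping times, so it is rejected with probability at most $1/16$, and some false claim is accepted with probability at most $N16^{-L}$. On a balanced pattern the procedure takes $O(N)$ queries. ∎

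## III. Source of hardness: nested searches

Consider $q$ affine functions, which we call *walls*, exactly one of which is absent from the instance. A further convex function forces the minimizer to cross some wall, so the algorithm has to find the absent one.

To repeat this search at finer scales, the obvious approach is to hide each new set of walls below the previous search. That loses a factor polynomial in $q$ in accuracy per search, which would cancel the logarithm we want to gain. We instead let the walls of about $\log q$ consecutive searches be visible together. They are arranged so that crossing one never requires crossing another.

### Construction of the function family

Fix $q\ge4$ and $J\ge1$. Put $D=\lceil\log q\rceil$ and $w=2^{-16}$. Write points of $\mathbb R^{3q}$ as $x=(x_1,\dots,x_q)$ with *cells* $x_i\in\mathbb R^3$, and let $\|x\|_\Sigma=\sum_i\|x_i\|_\infty$. On a cell define
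$$W(z)=-2z_1+5z_2-2z_3,\qquad \Lambda=\operatorname{diag}(32,64,128),\qquad a=(1,1,1).$$
The map $\Lambda$ acts on $\mathbb R^{3q}$ cell by cell. For $h\in\mathbb Z$ and $t=2^h$ we have $W(\Lambda^ha)=-32^h(2t-1)(t-2)$. Thus
$$W(a)=1,\qquad W(\Lambda^ha)\le0\quad\text{for }h\ne0.\tag{1}$$

A string $s\in[q]^J$ is *admissible* if $s_j\ne s_k$ whenever $0<|j-k|<D$. Let $c^j$ be the sum, over $1\le k\le j$, of the vector $\Lambda^{-k}a$ placed in cell $s_k$. In particular $c^j=0$ for $j\le0$. For each *stage* $j\in[J]$ put
$$y^j=\Lambda^j(x-c^{j-1}),\qquad \mu_j(x)=\frac{w^j}{q}\Big(\frac12+\frac{\|y^j\|_\Sigma}{10}\Big),\qquad U_j=\{s_k: k\ge1,\ j-D<k<j\}.$$
The *pieces* of stage $j$ are the walls $v_{j,1},\dots,v_{j,q}$ and the function $\varphi_j$, where
$$v_{j,i}(x)=w^j\,W\big(\Lambda^j(x-c^{j-D})_i\big),\qquad \varphi_j=\mu_j-\frac1q\sum_{i\notin U_j}v_{j,i}.$$
Thus $\varphi_j$ depends only on the letters before $s_j$, and the walls depend only on the letters up to $s_{j-D}$. For $i\notin U_j$ the points $c^{j-D}$ and $c^{j-1}$ agree in cell $i$, so $v_{j,i}=w^jW(y^j_i)$.

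**Lemma III.1.** *For every admissible $s$ and every $j$:*

- **(H-1)** *The pieces are convex and $\frac12$-Lipschitz in the $L^\infty$ norm.*
- **(H-2)** *At the point $c^J\in[-1,1]^{3q}$, we have $\varphi_j\le0$, and $v_{j,i}\le0$ for all $i\ne s_j$.*
- **(H-3)** *Everywhere, $\max\{\varphi_j,v_{j,1},\dots,v_{j,q}\}\ge\mu_j/2$ and $\mu_j\ge w^J/(2q)$.*
- **(H-4)** *Everywhere, $\varphi_k\le\mu_j/4$ for $k>j$, and $v_{k,i}\le\mu_j/4$ for $k\ge j+D$.*

*Proof.* We use $|W(z)|\le9\|z\|_\infty$, $\|\Lambda z\|_\infty\le128\|z\|_\infty$ and $128w=2^{-9}$.

(H-1) A wall is affine with Lipschitz constant at most $9\cdot2^{-9j}$. The function $\mu_j$ is convex with constant at most $2^{-9j}/10$.

(H-2) For $i\ne s_j$, the vector $\Lambda^j(c^J-c^{j-D})_i$ is a sum of vectors $\Lambda^{j-k}a$ with $k\ne j$. So $v_{j,i}(c^J)\le0$ by (1). At $c^J$, the vector $y^j$ is $a$ in cell $s_j\notin U_j$, plus a remainder of $\Sigma$-norm at most $1/31$. Therefore
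$$q\,w^{-j}\varphi_j(c^J)\le\frac12+\frac{32}{310}-\Big(1-\frac9{31}\Big)<0.$$

(H-3) If every wall is below $\mu_j/2$, then $\varphi_j\ge\mu_j/2$. The second inequality is immediate.

(H-4) Since $\|y^{k+1}\|_\Sigma\le128(\|y^k\|_\Sigma+1)$, we have $\mu_{k+1}\le2^{-9}\mu_k$. For $k>j$ this gives
$$\varphi_k\le\mu_k+\frac{9w^k}{q}\|y^k\|_\Sigma\le91\mu_k\le\mu_j/4.$$
For $k\ge j+D$, put $h=k-D+1>j$. Then $\Lambda^k(x-c^{k-D})=\Lambda^{D-1}y^h$, so
$$v_{k,i}\le90q\,2^{-9(D-1)}\mu_h\le90q\,2^{-9D}\mu_j\le\mu_j/4.\qquad∎$$

By (H-3) and (H-4), every piece that depends on $s_j$ or on a later letter is hidden below the pieces of stage $j$.

**Remark III.2.** String guessing cannot give an extra logarithm. The oracle of [1] either confirms a guess for a hidden $M$-bit string or reports a wrong bit. Flip each reported bit. A sound report reduces the Hamming distance by one, and a faulty answer increases it by at most one. So if at most a fifth of $11M$ answers are faulty, more than half of the guesses equal the hidden string.

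## IV. Lower bounds for arbitrary local oracles

**Theorem IV.1.** *There are absolute constants $c,q_0>0$ with the following property. Let $\Gamma\colon\mathbb R^n\to\mathbb R^d$ be linear, with $\|\Gamma x\|_\infty\le\|x\|$ and $\Gamma(X)\supseteq[-R,R]^d$. Suppose that*
$$q=\Big\lfloor\min\Big\{\frac d3,\sqrt{R/\varepsilon}\Big\}\Big\rfloor\ge q_0,\qquad \ell=\Big\lfloor\frac{\log q}{2\log(1/\rho)}\Big\rfloor\ge1.$$
*Then for every local oracle there is a resisting adversary against which any randomized algorithm with at most $c\,d\,\ell\log(R/\varepsilon)$ queries succeeds with probability at most $16/\sqrt q$.*

### A. The resisting oracle

Put
$$G=\Big\lfloor \frac{d}{3q}\Big\rfloor,\qquad J=\Big\lfloor\frac1{16}\log\frac{R}{16q\varepsilon}\Big\rfloor.$$
For large $q_0$ we have $GJq=\Omega(d\log(R/\varepsilon))$ and $\sqrt q\ge8D$.

Take $G$ copies of the construction on disjoint sets of coordinates of $\mathbb R^d$, each with its own admissible string. Transfer every piece $P$ to $X$ as $x\mapsto R\,P(\Gamma x/R)$, and transfer the functions $\mu_j$ in the same way. The inequalities of Lemma III.1 persist, and now
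$$\mu_j\ge8\varepsilon.\tag{2}$$
For a choice $\mathbf s$ of the $G$ strings, let $f_{\mathbf s}$ be the maximum of all their pieces, *omitting the wall $v_{j,s_j}$ in each stage of each copy*.

**Breaking ties.** At a point where many walls tie, a local oracle could display them all. The adversary prevents this as follows. Label each piece by its copy, its indices and the letters on which it depends. There are finitely many labels.

Add $\eta\|x\|_2^2$ to every piece, with $\eta>0$ so small that this term is at most $\varepsilon/4$ and $\frac14$-Lipschitz on $X$. If the $t$-th query is a new point, take a smooth compactly supported bump that is positive there and vanishes near all earlier queries. Add multiples of it to the pieces so that all their values at the new point are distinct. Choose these multiples bounded by $2^{-t}\varepsilon/4$, with Lipschitz constant at most $2^{-t}/4$ and Hessian norm at most $2^{-t}\eta$.

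The pieces stay convex and $1$-Lipschitz, and each moves by at most $\varepsilon/2$ in total. From now on $f_{\mathbf s}$ is formed from the final perturbed pieces. By (H-2), $f_{\mathbf s}^*\le\varepsilon/2$.

**Answering queries.** Each of the $GJ$ stages is *open* until its letter is chosen, and *closed* afterwards. Initially all stages are open and all wall indices are *unconfirmed*.

Consider a copy whose first open stage is $j$, with $j=J+1$ if there is none. Its *visible* pieces are the $\varphi_k$ with $k\le j$ and the walls of stages $k<j+D$, except for the omitted walls of closed stages. They depend only on letters already chosen.

On a query $x$, the adversary proceeds as follows.

1. It breaks ties, finds the largest visible piece $P$ at $x$, and answers $\mathcal O_P(x)$.
2. If $P$ is a wall of an open stage, we say that the query *hits* this wall and this stage. If the position is also sound, the wall's index becomes *confirmed* in that stage.
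3. If the stage is left with only $2D$ unconfirmed indices, it is closed. Its letter is the smallest of these that differs from the letters already chosen, in the same copy, at distance less than $D$. At most $2D-2$ indices are excluded in this way.

When the algorithm outputs $\hat x$, let $\hat P$ be a largest visible piece there. The adversary closes the remaining stages one by one with unconfirmed indices, keeping the strings admissible and not omitting $\hat P$. This is possible because each open stage has more than $2D$ unconfirmed indices. It then names $f_{\mathbf s}$.

**Lemma IV.2.** *The instance $f_{\mathbf s}$ is consistent with every sound answer. If some stage was open when the algorithm stopped, then $\hat x$ is not an $\varepsilon$-minimum.*

*Proof.* Let $P$ be the piece used for a sound query $x$. It belongs to $f_{\mathbf s}$, since a confirmed wall is never omitted.

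Any other piece of $f_{\mathbf s}$ that was visible then is smaller than $P$ at $x$. A piece that was not visible belongs to a copy that had a first open stage $j\le J$. Before perturbation it is at most $\mu_j/4$ by (H-4), while some visible piece is at least $\mu_j/2$ by (H-3). By (2) the difference is at least $2\varepsilon$, which the perturbations cannot reverse. Later bumps vanish near $x$. Hence $f_{\mathbf s}=P$ near $x$, and locality gives consistency.

If a stage was open at the end, (H-3) and (2) give
$$f_{\mathbf s}(\hat x)\ge\hat P(\hat x)\ge4\varepsilon-\varepsilon/2>f_{\mathbf s}^*+\varepsilon.\qquad∎$$

### B. The cost of closing all stages

The algorithm cannot tell which of its hits were sound. It must therefore hit most walls many times before a stage closes.

*Proof of Theorem IV.1.* Give each triple (copy, stage, wall index) its own sequence of independent fault coins, used for its successive hits. Use one more sequence for all other queries. The piece $P$ is determined before the current coin is read, so this produces the correct distribution of patterns.

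Call a stage *cheap* if step 3 closes it after at most $q\ell/2$ hits. Fix a stage $\sigma$. Condition on the algorithm's random seed and on all coins except those of $\sigma$.

Consider the modified run in which step 3 never closes $\sigma$. It does not depend on the coins of $\sigma$, and it agrees with the real run until $\sigma$ closes. During its first $\lfloor q\ell/2\rfloor$ hits of $\sigma$, or all of them if there are fewer, at least $q/2$ walls of $\sigma$ are hit at most $\ell$ times.

For each such wall, the first $\ell$ coins are all faulty with probability $\rho^\ell\ge q^{-1/2}$, independently. The number $Z$ of these walls for which this happens is binomial, with mean at least $\sqrt q/2\ge4D$. They remain unconfirmed, so $\sigma$ can be cheap only if $Z\le2D$. By Chebyshev's inequality,
$$\mathbb P[\sigma\text{ is cheap}]\le 4/\mathbb E Z\le8/\sqrt q.$$

Suppose the algorithm makes at most $GJq\ell/4$ queries. By Lemma IV.2 it succeeds only if step 3 closes every stage. Each query hits at most one stage, so at least half the stages must then be cheap. By Markov's inequality this has probability at most $16/\sqrt q$. ∎

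### C. The box and low-scale balls

**Corollary IV.3.** *The lower bounds on $\mathrm{Compl}_{\rm res}$ in Theorem II.2(1) and (2) hold for every local oracle.*

*Proof.* For $2\le p\le\infty$, let $\Gamma$ be the identity and $R=n^{-1/p}$. For $1\le p<2$, the proof of the last proposition of [1] derives from Dvoretzky's theorem a map $\Gamma$ as in Theorem IV.1, with $d=\Omega(n)$ and $R=1/(2\sqrt d)$.

If $q<q_0$ or $\ell=0$, then $\log m/\log(1/\rho)$ is bounded, and Fact II.1 suffices. Otherwise $\log q=\Omega(\log m)$ and $\log(R/\varepsilon)=\Omega(\log(1/\varepsilon))$. For the balls, both estimates use $\varepsilon\le n^{-1/r-\delta}$. Now apply Theorem IV.1. ∎

## V. The matching upper bound

**Theorem V.1.** *For every $X$ and every norm, with $m=\min\{n,1/\varepsilon\}$,*
$$\mathrm{Compl}_{\rm unif}=O\Big(n\log\frac1\varepsilon\cdot\Big(1+\frac{\log m}{\log(1/\rho)}\Big)\Big).$$

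Making all answers correct by repetition would put $\log(n\log(1/\varepsilon))$ in place of $\log m$. We use instead a method that tolerates a fraction $\Omega(1/m)$ of false answers.

### Soft cuts

We maintain a convex function $\psi$ on $X$, initially $\psi\equiv1$. It defines a random pair $(\lambda,y)$ and a total mass $Z(\psi)$ in one of two ways.

- *Flat version.* Here $\lambda=1$, the point $y\in X$ has density proportional to $e^{-\psi}$, and $Z=\int_Xe^{-\psi}$.
- *Conic version.* The point $(\lambda,\lambda y)$ has density proportional to $e^{-\lambda\psi(y)}$ on the cone over $\{1\}\times X$. Integrating out $\lambda$ gives $Z=n!\int_X\psi^{-(n+1)}$.

In both versions $(\lambda,\lambda y)$ is log-concave. We query $x=\mathbb E[\lambda y]/\mathbb E\lambda\in X$. Given a claim $(v,g)$, define the affine functions
$$\xi(y)=\langle g,y-x\rangle+\frac\varepsilon2,\qquad u=\frac{\kappa\,\xi}{\mathbb E|\lambda\xi(y)|},$$
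where $\kappa\le1/10$ is a small absolute constant. The *soft cut* replaces $\psi$ by $\psi+\max\{u,u/2\}$.

For the analysis let $Y=x^*+\frac\varepsilon4(X-x^*)$. It has volume $(\varepsilon/4)^n\operatorname{vol}X$, and $f\le f^*+\varepsilon/2$ on it.

**Lemma V.2.**

1. *For a true claim that is not good, $u\le0$ on $Y$.*
2. *On $X$ we have $|u|\le1/\varepsilon$ in the flat version, and $|u|\le\psi/2$ in the conic version. In particular $\psi$ stays positive in the latter.*
3. *Every soft cut multiplies $Z$ by at most $1-\kappa/8$.*

*Proof.* (1) On $Y$ we have $\xi(y)\le f(y)-f(x)+\varepsilon/2\le0$.

(2) In the flat version, $|\xi|\le5/2$ and $\mathbb E|\xi|\ge\varepsilon/2$.

In the conic version, $\lambda\psi(y)$ is a subadditive function on the cone. Fix $y_0\in X$. Translation by $(1,y_0)/\psi(y_0)$ maps the cone into itself and lowers the density by a factor of at most $e$. It adds $b=\xi(y_0)/\psi(y_0)$ to the linear function $\lambda\xi(y)$. Hence
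$$\mathbb E|\lambda\xi|\ge e^{-1}\,\mathbb E|\lambda\xi+b|\ge e^{-1}\big(|b|-\mathbb E|\lambda\xi|\big).$$
So $|b|\le4\,\mathbb E|\lambda\xi|$, and $|u(y_0)|\le4\kappa\psi(y_0)$.

(3) The variable $U=\lambda u(y)$ is log-concave, with $\mathbb EU\ge0$ and $\mathbb E|U|=\kappa$. Borell's lemma [14] gives $\mathbb E\exp(|U|/(C\,\mathbb E|U|))\le2$ for an absolute constant $C$. Thus $\mathbb E[U^2e^{|U|}]=O(\kappa^2)$ for small $\kappa$. Since $\max\{U,U/2\}=\frac34U+\frac14|U|$, the mass is multiplied by
$$\mathbb E\,e^{-\max\{U,U/2\}}\le1-\kappa/4+O(\kappa^2)\le1-\kappa/8.\qquad∎$$

*Proof of Theorem V.1.* Use the flat version if $m=1/\varepsilon$, and the conic version otherwise. Make $N$ soft cuts, and let $H$ count the claims that are false or good.

By Lemma V.2, on $Y$ we end with $\psi\le1+H/\varepsilon$ in the flat version and $\psi\le(3/2)^H$ in the conic one. In either case, the final mass is at least $(\varepsilon/4)^ne^{-mH}$ times the initial mass. Therefore
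$$\kappa N/8\le n\ln(4/\varepsilon)+mH.$$
Put $k=13\lceil n\log(1/\varepsilon)/m\rceil$ and $N=\lceil Cmk\rceil=O(n\log(1/\varepsilon))$. For a large constant $C$, this forces $H\ge3k$.

Obtain each claim as the majority of a block of $O(1+\log m/\log(1/\rho))$ answers, so that a block has a faulty majority with probability at most $k/(10N)$. With probability at least $0.9$, at most $k$ blocks have one. This event depends only on the pattern. On it, for every instance, at most $k$ claims are false and at least $2k$ are good. Apply Lemma II.4(1). ∎

## VI. Large-scale complexity for $L^p$-balls

We use the standard guarantee of mirror descent [2], [15].

For $X=B_p$ with $1<p<\infty$, there is a constant $c_p\ge1$ with the following property. For every $\beta\in(0,1]$, a deterministic rule $\mathrm{MD}(\beta)$ chooses $y_t\in X$ from $g_1,\dots,g_{t-1}$ so that
$$\sum_{t\le T}\langle g_t,y_t-y\rangle\le\beta T+c_p\beta^{1-r}\tag{3}$$
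for all $T$, all $y\in X$ and all $g_t$ with $\|g_t\|_*\le1$. For $p=1$ the same holds with $c_1=O(\log(2n))$.

**Theorem VI.1.** *On $B_p$ with $1\le p<\infty$, in every dimension, $\mathrm{Compl}_{\rm unif}=O(4^rc_p\,\varepsilon^{-r})$.*

A test of constant length lets a small constant fraction of false claims through, and one false claim can undo $1/\varepsilon$ true ones. We therefore try to recognize claims that could do much damage, and test only those at greater length.

### Construction of the algorithm

Let $N$ be the least multiple of $8$ that is at least $\max\{112,\,4^rc_p\varepsilon^{-r}\}$. Run $\mathrm{MD}(\varepsilon/4)$ for $N$ steps. At step $t$, repeat rounds at the current point $x_t$ until a claim is accepted, and pass its vector $g_t$ to mirror descent.

Thresholds are chosen as follows. Let $j_0$ and $L_0$ be large absolute constants. The *levels* are the integers $j\ge j_0$ with $\beta_j:=2^j\varepsilon\le2$. Put $\eta_j=2^{-j/4}$ and $\theta_j=2^{-3j/2}$.

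Level $j$ has one *expert* for each set $S\subseteq[N]$ of size at most $4^{-j}N$. The expert runs its own copy of $\mathrm{MD}(\beta_j/4)$, with current point $y$, and treats a claim $(v,g)$ at step $t$ as follows.

- It *suspects* the claim if $\langle g,y-x_t\rangle>\beta_j/2$.
- For $t\notin S$, it *objects* exactly when it suspects. For $t\in S$, it objects exactly when it does not suspect.
- It advances its copy only if the claim is accepted and $t\in S$. It then supplies $g$ if it suspected the claim, and $-g$ otherwise.

Each level also has a silent expert, who never objects. All experts start with weight $1$.

Level $j$ *flags* a claim if the objectors hold at least a fraction $\theta_j$ of its total weight. The threshold of the test is $L_0$ plus the sum of the levels that flag the claim. On acceptance, each objector's weight is halved if its level flagged the claim, and multiplied by $1+\eta_j$ otherwise. Rejected claims change nothing.

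Write $\xi_t=\langle g_t,x^*-x_t\rangle$. Then $\xi_t\le2$ always, and $\xi_t\le0$ for a true claim.

**Lemma VI.2.** *In every run, level $j$ flags at most $4\eta_jN$ accepted claims. If $V_j$ of these are false, then*
$$\#\{t:\xi_t>\beta_j\}\le4\theta_jN+3V_j/\eta_j.$$

*Proof.* We first find a reliable expert. Going through the run, put $t$ into $S$ if the expert suspects the accepted claim although $\xi_t\le0$, or fails to suspect it although $\xi_t>\beta_j$. In both cases the supplied vector $\tilde g$ satisfies $\langle\tilde g,y-x^*\rangle>\beta_j/2$. By (3) and $r\ge2$,
$$|S|\le c_p(\beta_j/4)^{-r}\le4^{-j}N.$$
So this expert exists. Among accepted claims, it objects to all those with $\xi_t>\beta_j$, and to no true one.

We have $4^{-j}N\ge1$, so the natural logarithm of the number of experts is at most $4j4^{-j}N$. For $j_0\ge28$ this is at most $\eta_j\theta_jN$. If $F$ accepted claims were flagged, the logarithm of the total weight is therefore at most
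$$2\eta_j\theta_jN-\theta_jF/2.$$
The silent expert keeps weight $1$, which gives $F\le4\eta_jN$.

Suppose the reliable expert objects to $U$ accepted claims that were not flagged. It objects to at most $V_j$ flagged ones, so its weight is at least $(1+\eta_j)^U2^{-V_j}$. Comparing with the total weight gives $U\le4\theta_jN+2V_j/\eta_j$. The number in question is at most $U+V_j$. ∎

*Proof of Theorem VI.1.* Choose $j_0$ with $\sum_{j\ge j_0}4j\eta_j\le1$. By Lemma VI.2, the thresholds of accepted claims sum to at most $(L_0+1)N$. This remains true if we count a claim under test as accepted.

By Lemma II.3, after $Q$ queries with $E$ faults we have $Q\le(L_0+2)N+2E$. On a balanced pattern, the run thus ends within $Q_0=3(L_0+2)N$ queries. We use $Q_0$ as the budget.

By Markov's inequality and a union bound, with probability at least $29/30$ the first $Q_0$ positions include at most $10Q_04^{-L}$ $L$-bursts, for every $L\ge1$. Fix a balanced pattern with this property. For every instance and all faulty answers, at most $10Q_04^{-L_0}$ false claims are accepted, and $V_j\le10Q_04^{-L_0-j}$.

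Define the damage
$$\Delta=\sum_{t\text{ false}}\Big(1+\frac{\max\{\xi_t,0\}}{\varepsilon}\Big).$$
Each term is at most $1+2^{j_0}+\sum_j2^j\mathbf 1[\xi_t>\beta_j]$. Lemma VI.2 gives
$$\Delta\le10(1+2^{j_0})Q_04^{-L_0}+\sum_{j\ge j_0}\Big(4\cdot2^{-j/2}N+30\cdot2^{-3j/4}Q_04^{-L_0}\Big).$$
Taking first $j_0$ and then $L_0$ large makes $\Delta\le N/8$. In particular, at most $N/8$ accepted claims are false.

By (3), $\sum_t(-\xi_t)\le\varepsilon N/2$. A true claim contributes a nonnegative amount to this sum, and at least $\varepsilon$ unless it is good. Hence at least $N/2-\Delta\ge3N/8$ accepted claims are good. Apply Lemma II.4(1) with $k=N/8$. The excluded patterns have total probability below $1/3$. ∎

## VII. Complexity for a fixed instance

**Theorem VII.1.** *For every $X$ and every norm, $\mathrm{Compl}_{\rm fix}=O(n\log(1/\varepsilon))$. The algorithm is deterministic.*

For a fixed instance, the damage a false claim would do is determined before its test begins. It can then be offset in expectation by a gain recorded when the claim is rejected. A resisting oracle escapes this argument by choosing the minimizer after the tests.

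### Choosing the thresholds

Use flat soft cuts, applied to accepted claims only. In addition, maintain a symmetric convex body $K$ in the $(n+1)$-dimensional space of affine functions. Initially $K=K_0=\{l:\max_X|l|\le n\}$. Write $h_K(y)=\max_{l\in K}l(y)\ge0$.

For a claim with affine function $u$, put
$$K^+=K+[-u,u],\qquad\gamma=\frac{\operatorname{vol}K^+}{\operatorname{vol}K},\qquad K^-=\Big(K+\frac u{2\gamma}\Big)\cap\Big(K-\frac u{2\gamma}\Big).$$
Test the claim with threshold $L=1+\lceil\log\gamma\rceil$. On acceptance, make the soft cut and replace $K$ by $K^+$. On rejection, replace $K$ by $K^-$.

**Lemma VII.2.** *We have $h_{K^+}=h_K+|u|$, $h_{K^-}\le h_K-|u|/(2\gamma)$, and $\operatorname{vol}K^-\ge\frac12\operatorname{vol}K$.*

*Proof.* Passing to $K^+$ lengthens every chord parallel to $u$ by $2u$. Passing to $K^-$ shortens it by at most $u/\gamma$. Hence
$$\operatorname{vol}K-\operatorname{vol}K^-\le\frac{\operatorname{vol}K^+-\operatorname{vol}K}{2\gamma}\le\frac12\operatorname{vol}K.$$
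Support functions add under Minkowski sums, and $K^-+[-u,u]/(2\gamma)\subseteq K$. This gives the other two statements. ∎

*Proof of Theorem VII.1.* Consider the rounds before the first good claim is received. Let $A$ be the number of claims accepted so far, and put
$$M=n\ln\frac4\varepsilon+\operatorname{avg}_Y\Big(\psi-1+\frac{h_K}2\Big).$$
By Jensen's inequality on $Y$, the mass $Z(\psi)$ is at least $(\varepsilon/4)^n\exp(-\operatorname{avg}_Y(\psi-1))$ times its initial value. So Lemma V.2(3) gives $M\ge\kappa A/8\ge0$.

We show that $M$, stopped when a good claim arrives, is a supermartingale. Condition on the past and on the current claim, and let $b=\operatorname{avg}_Y|u|$.

*Case 1: the claim is true and not good.* Then $u\le0$ on $Y$. Acceptance lowers the average of $\psi$ by $b/2$ and raises that of $h_K/2$ by $b/2$. Rejection does not increase $M$.

*Case 2: the claim is false.* It is accepted with probability at most $16^{-L}\le1/(16\gamma)$. Acceptance raises $M$ by at most $3b/2$, and rejection lowers it by at least $b/(4\gamma)$. The expected change is at most
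$$\frac{3b}{32\gamma}-\frac{15}{16}\cdot\frac b{4\gamma}\le0.$$

Initially $M=O(n\log(1/\varepsilon))$. By the maximal inequality, with probability at least $0.9$ we have $A=O(n\log(1/\varepsilon))$ throughout these rounds.

It remains to count queries. Suppose a round ends after $Q$ queries with $E$ faults. At most $E$ rounds were rejected, and $K\subseteq(1+A/(n\varepsilon))K_0$ by Lemma V.2(2). Lemma VII.2 therefore gives
$$\sum_{\text{accepted}}\log\gamma\le E+(n+1)\log\Big(1+\frac A{n\varepsilon}\Big).$$
Together with Lemma II.3(3), this yields
$$Q\le3A+3E+(n+1)\log\Big(1+\frac A{n\varepsilon}\Big).$$
On a balanced pattern $3E\le3Q/4+9$, so $Q=O(n\log(1/\varepsilon))$.

Every test ends almost surely. Hence, with probability at least $0.85$, a good claim arrives within $O(n\log(1/\varepsilon))$ queries. Stop at this budget, and apply Lemma II.4(2) to all claims received. The total failure probability is at most $0.3$. ∎
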